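\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\kl}{KL}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\hbt}{\hat{\bm{\theta}}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bphi}{\bm{\varphi}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bSig}{\bm{\Sigma}}
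\newcommand{\bOm}{\bm{\Omega}}

\title{Squared families: Sharp rates for density estimation in a single pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A squared family consists of the normalised squares of linear combinations of $n$ features. Tsuchida, Liu, Ong and Sejdinovic gave an asymptotic Kullback--Leibler (KL) rate of $\mathcal{O}(N^{-1/2})+Cn^{-1/4}$ for learning a bounded density from $N$ datapoints, when the features approximate its square root with squared error $\mathcal{O}(1/n)$. We find the optimal rate. For features that include a constant and have bounded total second moment, it is
\[
\frac{\log n}{n}+\min\Big\{\frac nN,\frac1{\sqrt N}\Big\}.
\]
The bound holds in expectation for finite $n$ and $N$, and in the worst case over features no density estimator improves either term. For bounded random features, the first term becomes $1/n$. Our estimator returns a member of the squared family after one pass over the data and $\mathcal{O}(Nn^3)$ operations. The rate follows from an oracle inequality that holds for every target density and all square integrable features. Its KL term has leading constant one, and its estimation term is an effective dimension divided by $N$, with no logarithmic factor.
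\end{abstract}

\section{Introduction}
\subsection{Density estimation with tractable families}
A family of densities is useful for estimation when it approximates many targets, can be learned from few datapoints, and can be fitted at reasonable cost. Exponential families have a well-developed theory of approximation and estimation \citep{barronsheu}, but their normalising constant must usually be integrated anew for each parameter.

\paragraph{Squared families}
Let $(\X,\mathcal F,\mu)$ be a $\sigma$-finite measure space and let $\bpsi:\X\to\R^n$ be a square integrable feature map. The squared family of \citet{tsuchida2025} has densities
\begin{equation}\label{eq:family}
p(\bx\mid\bt)=\frac{\big(\bt^\top\bpsi(\bx)\big)^2}{z(\bt)},\qquad z(\bt)=\bt^\top\bK\bt>0,\qquad \bK=\int\bpsi\bpsi^\top d\mu .
\end{equation}
A single matrix, the squared family kernel $\bK$, normalises all of them. Special cases and relatives include squared neural families \citep{tsuchida2023} and positive semidefinite (PSD) models \citep{marteau,rudi}.

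\emph{Approximation:} Suppose that a target $q$ is bounded, and that some $\bt$ of bounded norm satisfies $\int(\bt^\top\bpsi-\sqrt q)^2d\mu=\mathcal O(1/n)$. This universal approximation property is typical of shallow networks \citep{barron1993,rahimi}. Under it, \citet[\S 5.3]{tsuchida2025} bound the KL divergence from $q$ to the family by $Cn^{-1/4}$.

\emph{Estimation:} They show that maximum likelihood comes within $o_P(N^{-1/2})$ of this divergence as $N\to\infty$ with $n$ fixed. This step assumes a unique KL projection and a moment condition on a likelihood ratio. It does not say how large $N$ must be for a given $n$.

\emph{Computation:} The negative log likelihood is infinite on each hyperplane $\bt^\top\bpsi(\bx_i)=0$. The guarantee concerns a global minimiser of this nonconvex objective.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
 & \citet{tsuchida2025} & This paper & Lower bound\\
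\midrule
Approximation & $n^{-1/4}$ & $(\log n)/n$ & $(\log n)/n$\\
\quad with random features & $n^{-1/4}$ & $1/n$ & $1/n$\\
Estimation & $o_P(N^{-1/2})$ & $\min\{n/N,N^{-1/2}\}$ & $\min\{n/N,N^{-1/2}\}$\\
Regime & $n$ fixed, $N\to\infty$ & finite $n$ and $N$ & finite $n$ and $N$\\
Fitting & nonconvex optimisation & one pass, $\mathcal O(Nn^3)$ & \\
\bottomrule
\end{tabular}
\caption{Orders of the KL error under the universal approximation property. Our approximation bounds use a constant feature (Assumption~\ref{ass:bias}), and our $N^{-1/2}$ bound uses $\Tr\bK=\mathcal O(1)$.}
\label{tab:rates}
\end{table}

\subsection{Contributions}
In \S\ref{sec:estimator}, we define an estimator $\hbt$ through a closed-form recursion and prove an oracle inequality for it (Theorem~\ref{thm:oracle}). Without regularisation, the inequality says that for every density $q$ and every $\bt$ with $z(\bt)=1$,
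\[
\E\kl\big(q:p(\cdot\mid\hbt)\big)\le\kl\big(q:p(\cdot\mid\bt)\big)+C\int(\bt^\top\bpsi-\sqrt q)^2d\mu+C\frac nN ,
\]
where $C$ is an absolute constant. Neither the features, nor the target, nor any likelihood ratio needs to be bounded. With regularisation, an effective dimension replaces $n$.

In \S\ref{sec:rates}, we turn to universal approximation. A squared $L^2$ error $\delta$ for $\sqrt q$ yields a KL error $\delta\log(1/\delta)+\mathcal O(\delta)$ (Theorem~\ref{thm:approx}). Together with the oracle inequality, this gives our main result (Theorem~\ref{thm:main}). Theorem~\ref{thm:lower} is a matching lower bound for all estimators, which also shows that the constant one in front of $\delta\log(1/\delta)$ is exact. Table~\ref{tab:rates} collects the rates. Finally, we show that no KL bound holds if the constant feature is simply omitted, and that maximum likelihood does not satisfy our finite-sample bound.

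Proofs are deferred to the appendices.

\paragraph{Related works}
The closest result is the theorem of \citet{tsuchida2025} described above. In the weaker Hellinger loss, estimators built from tests attain approximation error plus $n/N$ when $\sqrt q$ is near an $n$-dimensional linear space \citep{birge2006}, but they search a net of exponential size. We know of no earlier polynomial-time estimator with that guarantee for arbitrary features, in either loss. Further comparisons, and the origins of the tools that we use, are in \S\ref{sec:related}.

\section{Background}
\paragraph{Notation}
Vectors and matrices are in boldface. The Euclidean norm is $\|\cdot\|$ and the $L^k(\mu)$ norm is $\|\cdot\|_k$. We write $f_{\bt}=\bt^\top\bpsi$ and $p_{\bt}=p(\cdot\mid\bt)$. The kernel $\bK$ is finite, nonzero and known. The data $\bx_1,\dots,\bx_N$ are independent with density $q$ relative to $\mu$. Expectations include any randomness used by an estimator. From here on, $C$ is an absolute constant that may change between statements. Operation counts treat arithmetic, square roots and Gaussian draws as unit operations, and exclude the evaluation of $\bpsi$.

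\subsection{Divergences}
For a density $q$ and an integrable $g\ge0$, not necessarily normalised, let
\[
\kl(q:g)=\int\Big(q\log\frac qg-q+g\Big)d\mu\in[0,\infty].
\]
The integrand is nonnegative, and this is the usual KL divergence when $g$ is a density. Normalising can only reduce it, since
\begin{equation}\label{eq:normalise}
\kl(q:f_{\bt}^2)=\kl(q:p_{\bt})+z(\bt)-1-\log z(\bt)\ge\kl(q:p_{\bt}).
\end{equation}
For densities $p$ and $q$, we also use the standard comparison with the Hellinger distance,
\begin{equation}\label{eq:hellinger}
\|\sqrt q-\sqrt p\|_2^2\le\kl(q:p).
\end{equation}

\subsection{Effective dimension}
Let $\lambda\ge0$ be such that $\bK_\lambda=\bK+\lambda\bI$ is positive definite. The whitened features and the effective dimension \citep{zhang} are
\begin{equation}\label{eq:effdim}
\bphi=\bK_\lambda^{-1/2}\bpsi,\qquad n_\lambda=\Tr(\bK\bK_\lambda^{-1})\le\min\{n,\Tr\bK/\lambda\}.
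\end{equation}

\section{A single-pass estimator}\label{sec:estimator}
\subsection{Gaussian recursion}
We replace the function $\log u^2$ in the log likelihood by the quadratic
\[
L(u)=\tfrac12u^2+u-\tfrac32 .
\]
It touches $\log u^2$ at $u=1$ and lies above it for $u>0$. For $u<0$ it falls below $\log u^2$ by at most $3$. The linear term breaks the sign symmetry of the family in favour of the nonnegative root $\sqrt q$. Since $L$ is quadratic, a Gaussian distribution over parameters can be updated in closed form.

\begin{definition}[Single-pass estimator]\label{def:estimator}
Set $\bP_1=\bI$ and $\bb_1=\bm 0$. For $t=1,\dots,N$, let
\begin{gather*}
\bv_t=\bP_t^{-1}\bb_t,\qquad\bSig_t=6\bP_t^{-1},\qquad r_t(\bx)=\sqrt{\bphi(\bx)^\top(\bv_t\bv_t^\top+\bSig_t)\bphi(\bx)},\\
\by_t=\frac{\bphi(\bx_t)}{r_t(\bx_t)},\qquad\bP_{t+1}=\bP_t+\bI-\tfrac12\by_t\by_t^\top,\qquad\bb_{t+1}=\bb_t+\tfrac12\by_t,
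\end{gather*}
where $\by_t=\bm 0$ if $\bphi(\bx_t)=\bm 0$. Draw $\tau$ uniformly from $\{\lfloor N/2\rfloor+1,\dots,N\}$, independently of the data. Draw $\hat\bv\sim\mathcal N(\bv_\tau,\bSig_\tau)$ and return $\hbt=\bK_\lambda^{-1/2}\hat\bv$.
\end{definition}

The matrices $\bP_t$ remain positive definite for every data sequence (Lemma~\ref{lem:step}), so no projection is needed. Each step costs $\mathcal O(n^3)$ operations. Almost surely $z(\hbt)>0$, so $p_{\hbt}$ belongs to the family~\eqref{eq:family}.

The density of $\mathcal N(\bv_t,\bSig_t)$ at $\bv$ is proportional to $\exp\{\frac1{12}(\sum_{i<t}L(\bv^\top\by_i)-t\|\bv\|^2)\}$. It is thus a tempered posterior for the surrogate likelihood. The term $\|\bv\|^2=z(\bt)+\lambda\|\bt\|^2$, with $\bt=\bK_\lambda^{-1/2}\bv$, accounts for normalisation and regularisation together.

\subsection{Oracle inequality}
We measure the quality of a parameter by
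\[
\Delta(\bt)=\|f_{\bt}-\sqrt q\|_2^2+\lambda\|\bt\|^2 .
\]

\begin{theorem}\label{thm:oracle}
For every density $q$, every $N\ge1$ and every $\bt\in\R^n$, the single-pass estimator satisfies
\begin{align}
\E\|f_{\hbt}-\sqrt q\|_2^2&\le C\Big(\Delta(\bt)+\frac{1+n_\lambda}N\Big),\label{eq:oracleL2}\\
\E\kl(q:p_{\hbt})&\le\kl(q:f_{\bt}^2)+C\Big(\Delta(\bt)+\frac{1+n_\lambda}N\Big).\label{eq:oracleKL}
\end{align}
\end{theorem}

The comparator $f_{\bt}$ may change sign, and $q$ may be unbounded or have zeros. Since $\|\sqrt{p_{\hbt}}-\sqrt q\|_2\le2\|f_{\hbt}-\sqrt q\|_2$, inequality~\eqref{eq:oracleL2} also bounds the Hellinger risk. The proof gives $C=26000$, which we have not tried to optimise.

Two facts drive the proof. First, a datapoint $\bx$ costs the recursion an amount proportional to $\bphi(\bx)^\top\bSig_t\bphi(\bx)/r_t(\bx)^2$, and the linear term of $L$ pays for this cost at every $\bx$. This is why the features need not be bounded. Second, the same ratio controls the loss from passing to a single Gaussian draw. That loss is therefore of the order of the $L^2$ error.

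\subsection{Other considerations and related work}\label{sec:related}
\paragraph{The role of the nonnegative root}
The term $\Delta(\bt)$ asks that $f_{\bt}$, and not merely $|f_{\bt}|$, be close to $\sqrt q$. The universal approximation property supplies exactly this. A polynomial-time estimator cannot be expected to satisfy~\eqref{eq:oracleKL} without such a term, for the same reason that phase retrieval is hard \citep{sahinoglou}.

\begin{proposition}\label{prop:hard}
Consider finite sets $\X$ with uniform $\mu$, and features given by a table of rational numbers. Suppose that for some constants $a,b>0$, a randomised polynomial-time algorithm returns a rational $\hbt$ with $\E\kl(q:p_{\hbt})\le an^aN^{-b}$ whenever $q$ belongs to the squared family. Then $\mathsf{RP}=\mathsf{NP}$.
\end{proposition}

\paragraph{Penalised likelihood and kernel methods}
Penalising the root of a density goes back to \citet{good}. \citet{kozdoba} use convexity on the cone of functions that are positive at the data, and prove consistency under Sobolev penalties. \citet{rudi} obtain $L^2$ rates for smooth densities using PSD models with Gaussian features.

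\paragraph{Tests and covers}
Besides \citet{birge2006}, general Hellinger bounds are given by $\rho$-estimators \citep{baraud}. \citet{comptonli} give fast algorithms for univariate classes, with logarithmic losses. In KL loss, the covering method of \citet{yang} typically loses a logarithm on parametric models. \citet{compton} remove it for well-specified mixtures by using convexity, which squared families lack in general.

\paragraph{Online learning}
Our recursion is a form of follow-the-regularised-leader with a log-determinant regulariser, or equivalently of Gaussian exponential weights on a quadratic surrogate \citep{hoeven}. Prediction with PSD models under logarithmic loss is studied as online learning of quantum states. Known regret bounds include $\widetilde{\mathcal O}(\sqrt{nN})$ with the log-determinant \citep{tsai} and $\mathcal O(n^2\log(n+N))$ with a volumetric barrier \citep{tseng}. These methods compete with every PSD matrix and return a PSD matrix rather than a vector $\bt$. Against an approximation error of order $1/n$, either bound balances at $N^{-1/3}$ up to logarithms, whereas Theorem~\ref{thm:main} reaches $N^{-1/2}$. Using only the second half of the iterates to avoid a logarithm is an idea of \citet{rakhlin}.

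\paragraph{Gaussian rounding}
\citet{barvinok} and \citet{anari} round a PSD matrix to a vector by a centred Gaussian draw, at an additive constant cost in a logarithmic objective. We use a noncentral draw, whose cost vanishes with its variance (Lemma~\ref{lem:gauss}).

\section{Universal approximation and density estimation}\label{sec:rates}
\subsection{From square roots to KL divergence}
The KL divergence is sensitive to places where the model is much smaller than the target. A constant feature lets the model avoid them.

\begin{assumption}\label{ass:bias}
The base measure $\mu$ is a probability measure, and one coordinate of $\bpsi$ is identically $1$.
\end{assumption}

This can always be arranged when $\mu(\X)<\infty$. Replacing $(\mu,q,\bpsi)$ by $(\mu/\mu(\X),\,\mu(\X)q,\,\sqrt{\mu(\X)}\bpsi)$ preserves $\bK$ and all the errors above. Appending a constant feature then increases $n$ and $\Tr\bK$ by one.

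\begin{theorem}\label{thm:approx}
Suppose Assumption~\ref{ass:bias} holds. Let $\bt\in\R^n$ and $\delta>0$, and suppose that either
\begin{enumerate}
\item[(i)] $q\le B$ and $\|f_{\bt}-\sqrt q\|_2^2\le\delta\le1$, in which case put $\Lambda=\log(B/\delta)$; or
\item[(ii)] $\|f_{\bt}-\sqrt q\|_{2+\eta}^2\le\delta$ for some $\eta\in(0,1]$, in which case put $\Lambda=2/\eta$.
\end{enumerate}
Then
\begin{align}
\inf_{\bt'}\kl(q:p_{\bt'})&\le(\Lambda+22)\delta,\label{eq:approx}\\
\E\kl(q:p_{\hbt})&\le\Lambda\delta+C\Big(\delta+\lambda(\|\bt\|^2+\delta)+\frac{1+n_\lambda}N\Big).\label{eq:risk}
\end{align}
\end{theorem}

Inequality~\eqref{eq:approx} does not involve an estimator. With $\delta=\mathcal O(1/n)$, it reduces the divergence of the KL projection from $\mathcal O(n^{-1/4})$ to $\mathcal O((\log n)/n)$. It therefore also improves the asymptotic statement of \citet{tsuchida2025} for maximum likelihood, whenever their compact parameter set contains the projection.

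\subsection{The optimal rate}
For $\delta\in(0,1]$ and $B,c\ge1$, define the class of targets
\[
\mathcal Q(\delta,B,c)=\big\{\text{densities }q\le B:\ \|f_{\bt}-\sqrt q\|_2^2\le\delta\text{ for some }\bt\text{ with }\|\bt\|^2\le c\big\}.
\]
The boundedness and universal approximation hypotheses of \citet{tsuchida2025} place $q$ in such a class with $\delta=\mathcal O(1/n)$.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:bias} holds and $\Tr\bK\le\kappa$. Put
\[
\varepsilon=\min\Big\{\frac nN,\sqrt{\frac{c\kappa}N}\Big\},\qquad\lambda=\frac\varepsilon c .
\]
Then for all $n,N\ge1$, $\delta\in(0,1]$ and $B\ge1$,
\[
\sup_{q\in\mathcal Q(\delta,B,c)}\E\kl(q:p_{\hbt})\le\delta\log\frac B\delta+C(\delta+\varepsilon).
\]
If $\bK$ is positive definite, the choice $\lambda=0$ gives the same bound with $\varepsilon=n/N$, for all $c$ and $\kappa$ simultaneously.
\end{theorem}

The estimator does not use $\delta$ or $B$. With $\delta=\mathcal O(1/n)$ and fixed $B,c,\kappa$, we obtain the rate in the abstract. In particular, the risk is $\mathcal O(N^{-1/2})$ for every $n\ge\sqrt N\log N$, even when there are many more parameters than datapoints. The next result shows that both terms are necessary.

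\begin{theorem}\label{thm:lower}
For all $n\ge3$ and $N\ge1$, there are $n$ features on $[0,1)$ satisfying Assumption~\ref{ass:bias}, with $\bK$ positive definite and $\Tr\bK\le3$, such that the following holds for every $\delta\in(0,1/4]$. Every density estimator $\hat p$, possibly randomised and not necessarily in the squared family, satisfies
\[
\sup_{q\in\mathcal Q(\delta,2,2)}\E\kl(q:\hat p)\ge\max\Big\{\delta\log\frac1{2\delta},\ \frac1{240}\min\Big\{\frac nN,\frac1{\sqrt N}\Big\}\Big\}.
\]
Moreover, some $q\in\mathcal Q(\delta,2,2)$ has $\inf_{\bt}\kl(q:p_{\bt})\ge\delta\log\frac1{2\delta}$.
\end{theorem}

\subsection{Random features and smooth roots}
The principal example in \citet{tsuchida2025} is the random feature model of \citet{rahimi}. Its approximation error is controlled in $L^3$, so the logarithm disappears.

\begin{corollary}\label{cor:random}
Let $\mu$ and $\rho$ be probability measures. Suppose $\sqrt q=\int a(w)\phi_w\,\rho(dw)$, where $|\phi_w|\le1$ and $|a|\le A$. Draw $w_1,\dots,w_n$ from $\rho$, independently of each other and of the data, and use the features $\phi_{w_i}/\sqrt n$ together with the constant $1$. Let $\lambda=A^{-2}\min\{(n+1)/N,A\sqrt{2/N}\}$. Then
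\[
\E\inf_{\bt}\kl(q:p_{\bt})\le\frac{48A^2}n,\qquad
\E\kl(q:p_{\hbt})\le C\Big(\frac{A^2}n+\min\Big\{\frac nN,\frac A{\sqrt N}\Big\}\Big).
\]
For every $n$, there is an instance with $A=2$ in which $\inf_{\bt}\kl(q:p_{\bt})\ge1/(16n)$ for every draw of the features.
\end{corollary}

Decay in the eigenvalues of $\bK$ gives faster rates. Let $\{e_k\}_{k\in\mathbb Z^d}$ be the real orthonormal Fourier basis of $[0,1)^d$, with $e_0=1$, and write $\langle k\rangle=(1+\|k\|^2)^{1/2}$.

\begin{corollary}\label{cor:sobolev}
Let $\alpha>d/2$. Suppose $\sqrt q=\sum_ks_ke_k$ with $\sum_k\langle k\rangle^{2\alpha}s_k^2\le c$, and let $N\ge c$. Use the features $\langle k\rangle^{-\alpha}e_k$ with $\langle k\rangle^{2\alpha}\le N$, and let $\lambda=N^{-2\alpha/(2\alpha+d)}$. Then $\E\kl(q:p_{\hbt})=\mathcal O(N^{-2\alpha/(2\alpha+d)})$, with a constant depending only on $\alpha$, $d$ and $c$.
\end{corollary}

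This is the classical nonparametric rate, with no logarithmic loss. In contrast to \citet{barronsheu}, who assume that $\log q$ is smooth, it allows $q$ to vanish.

\subsection{The constant feature and maximum likelihood}
Theorem~\ref{thm:main} departs from the earlier setting by requiring a constant feature and by using a different estimator. Neither change can simply be undone.

\begin{proposition}\label{prop:needed}
Let $\mu$ be Lebesgue measure on $[0,1)$.
\begin{enumerate}
\item[(i)] For all $n\ge1$, $\delta\in(0,1/2]$ and $T>0$, there are $n$ features with $\bK$ positive definite and $\Tr\bK\le2$, and a target $q\in\mathcal Q(\delta,2,2)$, such that $\inf_{\bt}\kl(q:p_{\bt})\ge T$.
\item[(ii)] There are two features satisfying Assumption~\ref{ass:bias} such that, for every $N\ge2$ and some $q\le2$ in the family, the maximum likelihood estimate has infinite KL loss with probability at least $1/4$.
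\end{enumerate}
\end{proposition}

\citet{tsuchida2025} assume a constant feature in their study of $g$-families, but do not list it in their approximation theorem. Part (i) shows that some condition of this kind is needed there too, if the constant in $Cn^{-1/4}$ is not to depend on $n$.

\section{Conclusion}
We determined the worst-case KL rate of squared families under the universal approximation property (Theorems~\ref{thm:main} and~\ref{thm:lower}). A single pass over the data attains it, and the squared family kernel is the only integral required. The underlying oracle inequality (Theorem~\ref{thm:oracle}) applies to any fixed square integrable features, including those of a pretrained network. Our bounds are in expectation and their constants are large. We leave open sharp deviation bounds, a data-driven choice of $\lambda$, and the analysis of features learned from the same data.

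\begin{thebibliography}{99}\small
\bibitem[Anari et al.(2017)]{anari} N. Anari, L. Gurvits, S. Oveis Gharan and A. Saberi. Simply exponential approximation of the permanent of positive semidefinite matrices. \emph{FOCS}, 2017.
\bibitem[Baraud et al.(2017)]{baraud} Y. Baraud, L. Birg\'e and M. Sart. A new method for estimation and model selection: $\rho$-estimation. \emph{Inventiones Mathematicae}, 207, 2017.
\bibitem[Barron(1993)]{barron1993} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory}, 39, 1993.
\bibitem[Barron and Sheu(1991)]{barronsheu} A. R. Barron and C.-H. Sheu. Approximation of density functions by sequences of exponential families. \emph{Annals of Statistics}, 19, 1991.
\bibitem[Barvinok(2014)]{barvinok} A. Barvinok. Convexity of the image of a quadratic map via the relative entropy distance. \emph{Beitr\"age zur Algebra und Geometrie}, 55, 2014.
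\bibitem[Birg\'e(2006)]{birge2006} L. Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Annales de l'IHP, Probabilit\'es et Statistiques}, 42, 2006.
\bibitem[Birg\'e and Massart(1998)]{birgemassart} L. Birg\'e and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. \emph{Bernoulli}, 4, 1998.
\bibitem[Compton and Li(2026)]{comptonli} S. Compton and J. Li. Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469, 2026.
\bibitem[Compton et al.(2026)]{compton} S. Compton, G. Lugosi, J. Mourtada, J. Qian and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.
\bibitem[Good and Gaskins(1971)]{good} I. J. Good and R. A. Gaskins. Nonparametric roughness penalties for probability densities. \emph{Biometrika}, 58, 1971.
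\bibitem[Kozdoba et al.(2023)]{kozdoba} M. Kozdoba, B. Perets and S. Mannor. Sobolev space regularised pre density models. arXiv:2307.13763, 2023.
\bibitem[Marteau-Ferey et al.(2020)]{marteau} U. Marteau-Ferey, F. Bach and A. Rudi. Non-parametric models for non-negative functions. \emph{NeurIPS}, 2020.
\bibitem[Rahimi and Recht(2008)]{rahimi} A. Rahimi and B. Recht. Weighted sums of random kitchen sinks: replacing minimization with randomization in learning. \emph{NeurIPS}, 2008.
\bibitem[Rakhlin et al.(2012)]{rakhlin} A. Rakhlin, O. Shamir and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. \emph{ICML}, 2012.
\bibitem[Rudi and Ciliberto(2021)]{rudi} A. Rudi and C. Ciliberto. PSD representations for effective probability models. \emph{NeurIPS}, 2021.
\bibitem[Sahinoglou and Cabrera(1991)]{sahinoglou} H. Sahinoglou and S. D. Cabrera. On phase retrieval of finite-length sequences using the initial time sample. \emph{IEEE Transactions on Circuits and Systems}, 38, 1991.
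\bibitem[Schaefer(1978)]{schaefer} T. J. Schaefer. The complexity of satisfiability problems. \emph{STOC}, 1978.
\bibitem[Tsai et al.(2023)]{tsai} C.-E. Tsai, H.-C. Cheng and Y.-H. Li. Online self-concordant and relatively smooth minimization, with applications to online portfolio selection and learning quantum states. \emph{ALT}, 2023.
\bibitem[Tseng et al.(2023)]{tseng} W.-F. Tseng, K.-C. Chen, Z.-H. Xiao and Y.-H. Li. Online learning quantum states with the logarithmic loss via VB-FTRL. arXiv:2311.04237, 2023.
\bibitem[Tsuchida et al.(2023)]{tsuchida2023} R. Tsuchida, C. S. Ong and D. Sejdinovic. Squared neural families: a new class of tractable density models. \emph{NeurIPS}, 2023.
\bibitem[Tsuchida et al.(2025)]{tsuchida2025} R. Tsuchida, J. Liu, C. S. Ong and D. Sejdinovic. Squared families: Searching beyond regular probability models. arXiv:2503.21128, 2025.
\bibitem[Tsybakov(2009)]{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
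\bibitem[van der Hoeven et al.(2018)]{hoeven} D. van der Hoeven, T. van Erven and W. Kot{\l}owski. The many faces of exponential weights in online learning. \emph{COLT}, 2018.
\bibitem[Yang and Barron(1999)]{yang} Y. Yang and A. R. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27, 1999.
\bibitem[Zhang(2005)]{zhang} T. Zhang. Learning bounds for kernel regression using effective data dimensionality. \emph{Neural Computation}, 17, 2005.
\end{thebibliography}

\appendix
\section{Proofs for \S\ref{sec:estimator}}
\subsection{Scalar inequalities}
For $s,r\ge0$, let $D(s,r)=s^2\log(s^2/r^2)-s^2+r^2$, with $D(0,r)=r^2$ and $D(s,0)=\infty$ for $s>0$. Then $\kl(q:g^2)=\int D(\sqrt q,|g|)\,d\mu$. For $f\in\R$, let
\[
F(s,f,r)=s^2L(f/r)+r^2-f^2 .
\]
We use $F$ only when $r>0$ or $f=r=0$. In the latter case we read $f/r$ as $0$.

\begin{lemma}\label{lem:scalar}
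Let $s\ge0$ and $\gamma\in[-1,1]$, and suppose that $r>0$ or $f=r=0$. Then
\begin{enumerate}
\item[(a)] $F(s,f,r)\ge\frac14(s-r)^2-\frac52(f-s)^2$;
\item[(b)] $D(s,r)\le D(s,|f|)+F(s,f,r)+3(f-s)^2$;
\item[(c)] $s^2(1-\gamma^2)\le s^2-2sr\gamma+r^2\le2(s-r)^2+4s^2(1-\gamma)$;
\item[(d)] $D(s,r)\le(s-r)^2\big(3+\log_+(s^2/r^2)\big)$ if $r>0$, where $\log_+=\max\{\log,0\}$.
\end{enumerate}
\end{lemma}

Part (d) is a version of a classical comparison \citep[Lemma 5]{birgemassart}.

\begin{proof}
If $f=r=0$, then $F=-\frac32s^2$, and (a) and (b) are immediate. For (a), (b) and (d), we may thus let $r>0$ and $\beta=s/r$.

(a) Put $e=f-r$ and $\xi=f-s$, so that $r(\beta-1)=e-\xi$. Since $L(u)=\frac12(u-1)(u+3)$,
\begin{align*}
F&=\tfrac12\beta^2e(e+4r)-e(e+2r)=(\tfrac12\beta^2-1)e^2+2(\beta+1)e(e-\xi)\\
&=(\beta+\tfrac12)e^2+\tfrac12\big((\beta+1)e-2\xi\big)^2-2\xi^2\ \ge\ \tfrac12e^2-2\xi^2 .
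\end{align*}
Now use $e^2\ge\frac12(s-r)^2-\xi^2$.

(b) For $u>0$, adding $\log u\le\frac12(u^2-1)$ and $\log u\le u-1$ gives $\log u^2\le L(u)$. On $u<0$, the function $\log u^2-L(u)$ is concave, with maximum $\log4+\frac32<3$ at $u=-2$. Hence for $s>0$ and $f\ne0$,
\[
D(s,r)-D(s,|f|)=s^2\log(f^2/r^2)+r^2-f^2\le F+3s^2\mathbf 1\{f<0\}\le F+3(f-s)^2 .
\]
If $s=0$, then $D(s,r)=D(s,|f|)+F$. If $s>0$ and $f=0$, the right side of (b) is infinite.

(c) The middle expression equals $(r-s\gamma)^2+s^2(1-\gamma^2)$, which gives the first inequality. It also equals $(s-r)^2+2sr(1-\gamma)$. The second inequality follows from $2sr\le4s^2+\frac12(s-r)^2$ and $0\le1-\gamma\le2$.

(d) We have $D/r^2=\beta^2\log\beta^2-\beta^2+1$. If $\beta\le1$, then $\log\beta\le\beta-1$ gives $D/r^2\le(\beta-1)^2(2\beta+1)\le3(\beta-1)^2$. If $\beta>1$, writing $\beta^2=(\beta-1)^2+(2\beta-1)$ gives
\[
D/r^2\le(\beta-1)^2\log\beta^2+2(2\beta-1)(\beta-1)-(\beta^2-1)=(\beta-1)^2(\log\beta^2+3).\qedhere
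\]
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $Z\sim\mathcal N(a,\sigma^2)$, $r=\sqrt{a^2+\sigma^2}$ and $s\ge0$. Then
\[
\E D(s,|Z|)\le D(s,r)+8\,\E(Z-s)^2 .
\]
\end{lemma}

\begin{proof}
The claim is clear if $s=0$ or $\sigma=0$. Otherwise,
\[
\E D(s,|Z|)-D(s,r)=s^2(\log r^2-\E\log Z^2).
\]
The noncentral chi-squared variable $Z^2/\sigma^2$ is distributed as $\chi^2_{1+2J}$, where $J$ is Poisson with mean $\nu=a^2/(2\sigma^2)$. Also $\E\log\chi^2_{1+2j}=\log2+\Psi(j+\frac12)$, where $\Psi$ is the digamma function. By concavity, $\Psi(x+\frac12)\ge\int_x^{x+1}\Psi=\log x$ for $x>0$. Therefore
\[
\Psi(j+\tfrac12)=\Psi(j+\tfrac32)-\frac1{j+1/2}\ge\log(j+1)-\frac2{j+1}.
\]
Let $\omega=\E[1/(J+1)]$. Then $\omega\le1$ and $\nu\omega=1-e^{-\nu}\le1$. Jensen's inequality gives $\E\log(Z^2/\sigma^2)\ge\log(2/\omega)-2\omega$. As $r^2/\sigma^2=1+2\nu$,
\[
\log r^2-\E\log Z^2\le\log\Big(\frac\omega2+\nu\omega\Big)+2\omega\le\frac52\omega\le\frac{15}{2(1+2\nu)}\le\frac{8\sigma^2}{r^2}.
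\]
Finally, Lemma~\ref{lem:scalar}(c) with $\gamma=a/r$ gives $s^2\sigma^2/r^2\le s^2-2sa+r^2=\E(Z-s)^2$.
\end{proof}

\subsection{One step of the recursion}
Define $\bv_{N+1}$ and $\bSig_{N+1}$ by the formulas of Definition~\ref{def:estimator}. Fix $\bv\in\R^n$ and put
\begin{gather*}
\bOm_t=\bSig_t-\frac6t\bI,\qquad m_t=\|\bv_t\|^2+\Tr\bOm_t,\\
\Phi_t=(\bv-\bv_t)^\top\bP_t(\bv-\bv_t)+6\log\det(t\bP_t^{-1})+m_t .
\end{gather*}

\begin{lemma}\label{lem:step}
For every data sequence, $\bm 0\prec\bP_t\preceq t\bI$. Consequently $\bOm_t\succeq\bm 0$ and $\Phi_t\ge m_t\ge0$. Moreover $\Phi_1=\|\bv\|^2$, and
\begin{equation}\label{eq:step}
\Phi_{t+1}-\Phi_t\le\|\bv\|^2-m_t-L(\bv^\top\by_t)-\tfrac12(1-\bv_t^\top\by_t).
\end{equation}
\end{lemma}

\begin{proof}
The claims about $\bP_1$ and $\Phi_1$ hold by definition. Suppose $\bm 0\prec\bP_t\preceq t\bI$. Write
\[
\gamma=\bv_t^\top\by_t,\qquad\ell=\by_t^\top\bP_t^{-1}\by_t,\qquad\bP'=\bP_t-\tfrac12\by_t\by_t^\top .
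\]
The definition of $r_t$ gives $\gamma^2+6\ell\le1$, with equality unless $\by_t=\bm 0$. In particular $\ell\le\frac16$, so $\bm 0\prec\bP'\preceq t\bI$. The bounds on $\bP_{t+1}=\bP'+\bI$ follow.

Let $\Gamma(\bP,\bb,t)=\bb^\top\bP^{-1}\bb+6\log\det(t\bP^{-1})$, so that
\[
\Phi_t=\big(\bv^\top\bP_t\bv-2\bb_t^\top\bv\big)+\Gamma(\bP_t,\bb_t,t)+m_t .
\]
From $t$ to $t+1$, the bracket changes by exactly
\begin{equation}\label{eq:piece1}
\|\bv\|^2-L(\bv^\top\by_t)-\tfrac32 .
\end{equation}
We split the change in $\Gamma$ into two parts.

\emph{The rank-one update.} We have $\bb_{t+1}=\bP'\bv_t+\frac12(1+\gamma)\by_t$. The Sherman--Morrison formula and the matrix determinant lemma give $\by_t^\top\bP'^{-1}\by_t=\ell/(1-\ell/2)$ and $\det\bP'=(1-\ell/2)\det\bP_t$. Hence
\[
\Gamma(\bP',\bb_{t+1},t)-\Gamma(\bP_t,\bb_t,t)=\tfrac12\gamma^2+\gamma+\frac{(1+\gamma)^2\ell}{4(1-\ell/2)}-6\log(1-\ell/2).
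\]
Since $|\gamma|\le1$ and $-\log(1-x)\le x/(1-x)$, the last two terms sum to at most $4\ell/(1-\ell/2)\le\frac{48}{11}\ell\le\frac34(1-\gamma^2)$. Thus
\begin{equation}\label{eq:piece2}
\Gamma(\bP',\bb_{t+1},t)-\Gamma(\bP_t,\bb_t,t)\le\tfrac34+\gamma-\tfrac14\gamma^2\le\tfrac32-\tfrac12(1-\gamma),
\end{equation}
where the last two expressions differ by $\frac14(1-\gamma)^2$.

\emph{The shift by the identity.} Let $p_j\in(0,t]$ be the eigenvalues of $\bP'$, and let $\beta_j$ be the coordinates of $\bb_{t+1}$ in an orthonormal eigenbasis. The function
\[
h\mapsto\Gamma(\bP'+h\bI,\bb_{t+1},t+h)=\sum_{j=1}^n\Big(\frac{\beta_j^2}{p_j+h}+6\log\frac{t+h}{p_j+h}\Big)
\]
is convex on $[0,1]$, because $p_j\le t$. Its increment is at most its derivative at $h=1$, so
\begin{equation}\label{eq:piece3}
\Gamma(\bP_{t+1},\bb_{t+1},t+1)-\Gamma(\bP',\bb_{t+1},t)\le-\|\bv_{t+1}\|^2+\frac{6n}{t+1}-\Tr\bSig_{t+1}=-m_{t+1}.
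\end{equation}
Adding \eqref{eq:piece1}, \eqref{eq:piece2}, \eqref{eq:piece3} and $m_{t+1}-m_t$ gives~\eqref{eq:step}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}
We first bound the expected change in $\Phi_t$ in terms of the current error. We then show that $\E\Phi_t$ accumulates no logarithm, and average over the second half of the iterates.

Let $s=\sqrt q$, $\bv=\bK_\lambda^{1/2}\bt$, $f=f_{\bt}=\bv^\top\bphi$, $f_t=\bv_t^\top\bphi$ and $\Delta=\Delta(\bt)$. Put
\[
\bS=\int\bphi\bphi^\top d\mu,\qquad\bR=\bI-\bS=\lambda\bK_\lambda^{-1}\succeq\bm 0 .
\]
Then $\Tr\bS=n_\lambda$, $\|\bv\|^2=\|f\|_2^2+\bv^\top\bR\bv$ and $\Delta=\|f-s\|_2^2+\bv^\top\bR\bv$. The function $r_t$ vanishes only where $\bphi$ does. There $f=f_t=0$, and we read $f/r_t$ and $f_t/r_t$ as $0$. Define
\begin{align*}
U_t&=\bv_t^\top\bR\bv_t+\Tr(\bR\bOm_t)\ge0, & G_t&=\int s^2(1-f_t/r_t)\,d\mu\ge0,\\
H_t&=\int F(s,f,r_t)\,d\mu, & W_t&=\int(s^2-2sf_t+r_t^2)\,d\mu+U_t .
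\end{align*}
For each $t$, these random variables and $\Phi_t$ are bounded. Indeed, $L\ge-2$ and~\eqref{eq:step} give $m_t\le\Phi_t\le t(\|\bv\|^2+2)$, and $\bSig_t\succeq(6/t)\bI$ gives $(f/r_t)^2\le t\|\bv\|^2/6$.

\paragraph{Drift}
Let $\E_t$ denote expectation given $\bx_1,\dots,\bx_{t-1}$. Since $\int r_t^2d\mu=m_t-U_t+6n_\lambda/t$, integrating~\eqref{eq:step} over $\bx_t\sim q$ gives
\begin{equation}\label{eq:drift1}
\E_t\Phi_{t+1}-\Phi_t\le\bv^\top\bR\bv+\frac{6n_\lambda}t-H_t-\frac12G_t-U_t .
\end{equation}
By Lemma~\ref{lem:scalar}(a), and then Lemma~\ref{lem:scalar}(c) with $\gamma=f_t/r_t$,
\[
H_t+\tfrac12G_t\ge\tfrac18\big(2\|s-r_t\|_2^2+4G_t\big)-\tfrac52\|f-s\|_2^2\ge\tfrac18(W_t-U_t)-\tfrac52\|f-s\|_2^2 .
\]
Therefore
\begin{equation}\label{eq:drift2}
\E_t\Phi_{t+1}-\Phi_t\le\frac52\Delta+\frac{6n_\lambda}t-\frac18W_t .
\end{equation}

\paragraph{Contraction}
Let $\Delta_t=\|f_t-s\|_2^2+\bv_t^\top\bR\bv_t$. Then
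\[
W_t=\Delta_t+\Tr(\bS\bSig_t)+\Tr(\bR\bOm_t)\ge\Delta_t+\Tr\bOm_t .
\]
From $\bI=\bS+\bR$ and $\|s\|_2=1$, we get
\[
\|\bv-\bv_t\|^2\le2\Delta+2\Delta_t,\qquad\|\bv_t\|^2\le2+2\Delta_t,\qquad\|\bv\|^2\le2+2\Delta .
\]
Also $6\log\det(t\bP_t^{-1})\le6\Tr(t\bP_t^{-1}-\bI)=t\Tr\bOm_t$. Together with $\bP_t\preceq t\bI$, these bounds give
\[
\Phi_t\le2+2t\Delta+2(t+1)W_t .
\]
Writing $a_t=\E\Phi_t$, we deduce $\E W_t\ge(a_t-2)/(2(t+1))-\Delta$. Substitution in~\eqref{eq:drift2} yields
\[
a_{t+1}\le a_t-\frac{a_t-2}{16(t+1)}+3\Delta+\frac{12n_\lambda}{t+1}.
\]
The right side is increasing in $a_t$, and $a_1\le2+2\Delta$. By induction,
\begin{equation}\label{eq:potential}
a_t\le2+192n_\lambda+3t\Delta .
\end{equation}

\paragraph{Averaging}
Let $t_0=\lfloor N/2\rfloor+1$, and let $M=\lceil N/2\rceil$ be the number of values of $\tau$. Both are at least $N/2$, and $t_0\le2M$. Put $\zeta=(1+n_\lambda)/N$. By~\eqref{eq:potential} and $a_{N+1}\ge0$,
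\[
\frac1M\sum_{t=t_0}^N\Big(a_t-a_{t+1}+\frac{6n_\lambda}t\Big)\le6\Delta+\frac{4+384n_\lambda+12n_\lambda}N\le6\Delta+396\zeta .
\]
Averaging \eqref{eq:drift1} and~\eqref{eq:drift2} over these $t$ now gives
\begin{equation}\label{eq:averages}
\E H_\tau\le7\Delta+396\zeta,\qquad\E W_\tau\le68\Delta+3168\zeta .
\end{equation}

\paragraph{The Gaussian draw}
Let $\E'$ denote expectation given the data and $\tau$. Under $\E'$, each $f_{\hbt}(\bx)$ is Gaussian with mean $f_\tau(\bx)$ and second moment $r_\tau(\bx)^2$. Thus $\E'\|f_{\hbt}-s\|_2^2=W_\tau-U_\tau\le W_\tau$, and~\eqref{eq:oracleL2} follows from~\eqref{eq:averages}. Next, apply \eqref{eq:normalise}, Tonelli's theorem and Lemma~\ref{lem:gauss}, and then Lemma~\ref{lem:scalar}(b):
\[
\E'\kl(q:p_{\hbt})\le\kl(q:r_\tau^2)+8W_\tau\le\kl(q:f^2)+H_\tau+3\Delta+8W_\tau .
\]
By~\eqref{eq:averages}, $\E\kl(q:p_{\hbt})\le\kl(q:f^2)+554\Delta+25740\zeta$. This is~\eqref{eq:oracleKL}.\qed

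\subsection{Proof of Proposition~\ref{prop:hard}}
The following problem is NP-complete \citep{schaefer}: given three-element subsets of $\{1,\dots,m\}$, decide whether some set meets each of them exactly once. By adding unused elements, assume that $m+1$ is a power of two. Let $\X=\{0,\dots,m\}$. Let $V$ be the space of functions on $\X$ with $f(0)+f(i)+f(j)+f(k)=0$ for each given subset $\{i,j,k\}$. The instance has a solution exactly when $V$ contains a $\pm1$-valued function $f$, the solution being $\{i\ge1:f(i)=f(0)\}$.

Reject if $V=\{0\}$. Otherwise, compute a rational basis of $V$ and use it as the features. Run the algorithm on uniform samples, with $N$ polynomial in $m$ and large enough that $an^aN^{-b}\le1/(8(m+1))$. Accept if the sign of $f_{\hbt}$ is a $\pm1$-valued element of $V$. An instance without a solution is never accepted.

If there is a solution, then $q\equiv1$ belongs to the family. By Markov's inequality, $\kl(q:p_{\hbt})<1/(4(m+1))$ with probability at least $1/2$. On this event, \eqref{eq:hellinger} shows that $f=f_{\hbt}/\sqrt{z(\hbt)}$ satisfies $\big||f(i)|-1\big|<\frac12$ for every $i$. In each constraint, the four signs then sum to an even integer of absolute value less than $2$. That integer is zero, so the instance is accepted.\qed

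\section{Proofs for \S\ref{sec:rates}}
\subsection{Upper bounds}
\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $s=\sqrt q$, $\xi=f_{\bt}-s$ and $r=(f_{\bt}^2+\delta)^{1/2}$. In both cases $\|\xi\|_2^2\le\delta$. Since $r\ge f_{\bt}$, we have $(s-r)^2\le\xi^2+\delta$ everywhere, and $s-r\le|\xi|$ wherever $s>r$. Lemma~\ref{lem:scalar}(d) gives
\[
\kl(q:r^2)\le6\delta+\int_{\{s>r\}}\xi^2\log\frac{s^2}{r^2}\,d\mu .
\]
In case (i), the logarithm is at most $\log(B/\delta)$, which is nonnegative because $B\ge1$. In case (ii), it is at most $2\log(1+|\xi|/\sqrt\delta)\le\frac2\eta(|\xi|/\sqrt\delta)^\eta$. In either case, the integral is at most $\Lambda\delta$.

Form a random parameter $\bt'$ by adding an $\mathcal N(0,\delta)$ variable to the coefficient of the constant feature. Then $f_{\bt'}(\bx)\sim\mathcal N(f_{\bt}(\bx),\delta)$ and $\E\|f_{\bt'}-s\|_2^2\le2\delta$. By Lemma~\ref{lem:gauss},
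\[
\E\kl(q:f_{\bt'}^2)\le\kl(q:r^2)+16\delta\le(\Lambda+22)\delta .
\]
As $z(\bt')>0$ almost surely, \eqref{eq:normalise} gives~\eqref{eq:approx}. Moreover $\E\Delta(\bt')\le2\delta+\lambda(\|\bt\|^2+\delta)$. Applying~\eqref{eq:oracleKL} to each value of $\bt'$ and averaging gives~\eqref{eq:risk}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply~\eqref{eq:risk} in case (i). Since $\delta\le1\le c$, we have $\lambda(\|\bt\|^2+\delta)\le2\varepsilon$. By~\eqref{eq:effdim},
\[
\frac{n_\lambda}N\le\min\Big\{\frac nN,\frac{c\kappa}{\varepsilon N}\Big\}\le\varepsilon .
\]
The constant feature forces $\kappa\ge1$, so also $1/N\le\varepsilon$. When $\lambda=0$, use $n_0=n$ instead.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
We have $\sqrt q\le A$, so $A\ge1$. Also $\Tr\bK\le2$. Let $\theta_i=a(w_i)/\sqrt n$, with coefficient $0$ on the constant feature. Then $\|\bt\|^2\le A^2$. For each $\bx$, the error $\xi(\bx)=f_{\bt}(\bx)-\sqrt{q(\bx)}$ is the mean of $n$ independent centred variables. Each has variance at most $A^2$ and absolute value at most $2A$. Hence
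\[
\E\,\xi(\bx)^4\le\frac{4nA^4+3n(n-1)A^4}{n^4}\le\frac{4A^4}{n^2},\qquad\E\|\xi\|_3^2\le\big(\E\|\xi\|_4^4\big)^{1/2}\le\frac{2A^2}n .
\]
Given the features, apply Theorem~\ref{thm:approx}(ii) with $\eta=1$ and $\delta=\|\xi\|_3^2$, letting $\delta\downarrow0$ if this norm vanishes. Averaging~\eqref{eq:approx} over the features gives the first bound. For the second, put $\varepsilon=\lambda A^2$. Then $\lambda(A^2+\E\delta)\le3\varepsilon$, and $(1+n_\lambda)/N\le2\varepsilon$ as in the preceding proof. Now average~\eqref{eq:risk}.

For the last claim, let $\mu$ be uniform on $\{-1,1\}^{2n}$. Let $\phi_0=1$ with $\rho(0)=\frac12$, and let $\phi_j(\bx)=x_j$ with $\rho(j)=\frac1{4n}$ for $1\le j\le2n$. The function
\[
\sqrt{q(\bx)}=\sqrt{1-\frac1{8n}}+\frac1{4n}\sum_{j=1}^{2n}x_j
\]
is positive, has unit norm, and has the required representation with $A=2$. For any draw, $\sqrt{p_{\bt}}$ depends on at most $n$ coordinates, so it is orthogonal to at least $n$ of the functions $x_j$. Bessel's inequality and~\eqref{eq:hellinger} give $\kl(q:p_{\bt})\ge n/(4n)^2$.
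\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sobolev}]
By Cauchy--Schwarz, $q\le B=2c\sum_k\langle k\rangle^{-2\alpha}<\infty$. The coefficients $\theta_k=\langle k\rangle^\alpha s_k$ satisfy $\|\bt\|^2\le c$ and $\|f_{\bt}-\sqrt q\|_2^2\le c/N$. Since $2\alpha>d$,
\[
n_\lambda\le\sum_{k\in\mathbb Z^d}\frac1{1+\lambda\langle k\rangle^{2\alpha}}=\mathcal O\big(\lambda^{-d/(2\alpha)}\big)=\mathcal O(\lambda N).
\]
Case (i) of~\eqref{eq:risk}, with $\delta=c/N$, bounds the risk by $\mathcal O(N^{-1}\log(2N)+\lambda)=\mathcal O(\lambda)$.
\end{proof}

\subsection{Lower bounds}
In this subsection $\mu$ is Lebesgue measure on $[0,1)$, $\X_0=[0,\frac12)$ and $\X_1=[\frac12,1)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k=\min\{n-2,\lfloor\sqrt N\rfloor\}$, so that $k\ge\frac13\min\{n,\sqrt N\}$. Divide $\X_0$ into equal intervals $I_1,\dots,I_k$. Let $h_j$ equal $1$ and $-1$ on the two halves of $I_j$, and $0$ elsewhere. Take the features $1,\mathbf 1_{\X_0},h_1,\dots,h_k$. Complete them to $n$ linearly independent features by functions supported on $\X_0$ whose squared norms sum to at most $1$. Then $\bK$ is positive definite and $\Tr\bK\le3$.

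\emph{The approximation term.} Let $J=\lfloor1/\delta\rfloor\ge1/(2\delta)$, and let $M>N$ be an integer. Divide $\X_1$ into $M$ equal blocks, and each block into $J$ equal cells. For $\omega\in\{1,\dots,J\}^M$, let $q_\omega$ equal $2(1-\delta)$ on $\X_0$, equal $2\delta J$ on cell $\omega_i$ of each block $i$, and vanish elsewhere. This is a density bounded by $2$. Its root is at squared distance $\delta$ from $\sqrt{2(1-\delta)}\,\mathbf 1_{\X_0}$, so $q_\omega\in\mathcal Q(\delta,2,2)$.

For a density $p$, let $\pi_i$ be its conditional distribution over the cells of block $i$, taken to be uniform if the block has no mass. Data processing and the chain rule give
\begin{equation}\label{eq:blocks}
\kl(q_\omega:p)\ge\frac\delta M\sum_{i=1}^M\log\frac1{\pi_i(\omega_i)} .
\end{equation}
Every $p_{\bt}$ is constant on $\X_1$, so $\kl(q_\omega:p_{\bt})\ge\delta\log J$. This proves the last claim of the theorem.

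Now draw $\omega$ uniformly and take $p=\hat p$. At least $M-N$ blocks contain no datapoint. For each such block, $\omega_i$ is still uniform given the data and the randomness of $\hat p$. By Jensen's inequality, the corresponding summand of~\eqref{eq:blocks} has conditional mean at least $\log J$. The other summands are nonnegative. The worst-case risk is therefore at least $(1-N/M)\delta\log J$, and we let $M\to\infty$.

\emph{The estimation term.} We use Assouad's method \citep[Chapter 2]{tsybakov}. Let $a=\sqrt{k/(16N)}\le\frac14$. For $\omega\in\{-1,1\}^k$, let
\[
s_\omega=\sqrt{1-a^2/2}+a\sum_{j=1}^k\omega_jh_j .
\]
Then $0<s_\omega\le\frac54$ and $\|s_\omega\|_2=1$. The coefficient vector has squared norm at most $1+ka^2\le2$, so $s_\omega^2\in\mathcal Q(\delta,2,2)$. Put $\ell_j(\omega)=\int_{I_j}(s_\omega-\sqrt{\hat p})^2d\mu$. By~\eqref{eq:hellinger}, $\kl(s_\omega^2:\hat p)\ge\sum_j\ell_j(\omega)$.

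Suppose that $\omega$ and $\omega'$ differ only in coordinate $j$. Then $\|s_\omega-s_{\omega'}\|_2^2=1/(8N)$, and so $\ell_j(\omega)+\ell_j(\omega')\ge1/(16N)$. The Hellinger affinity of the two laws of the sample is $(1-\frac1{16N})^N\ge\frac{15}{16}$. By Cauchy--Schwarz, the minimum of their densities integrates to at least $\frac12(\frac{15}{16})^2\ge\frac25$. Hence $\E_\omega\ell_j(\omega)+\E_{\omega'}\ell_j(\omega')\ge1/(40N)$. Averaging over $\omega$ and summing over $j$ bounds the worst-case risk below by $k/(80N)\ge\frac1{240}\min\{n/N,N^{-1/2}\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:needed}]
(i) Let $q=2(1-\delta)\mathbf 1_{\X_0}+2\delta\mathbf 1_{\X_1}$. For $0<\eta\le\sqrt\delta$, let $\psi_1=\mathbf 1_{\X_0}+\eta\mathbf 1_{\X_1}$. Choose the other features to be linearly independent, supported on $\X_0$ and of mean zero, with squared norms summing to at most $1$. Then $\|\sqrt{2(1-\delta)}\,\psi_1-\sqrt q\|_2^2\le\delta$, so $q\in\mathcal Q(\delta,2,2)$.

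By orthogonality, $z(\bt)\ge\theta_1^2(1+\eta^2)/2$. Every $p_{\bt}$ therefore gives $\X_1$ mass at most $\eta^2/(1+\eta^2)<\delta$, with equality only for $p_{\bt}\propto\psi_1^2$. Data processing gives $\kl(q:p_{\bt})\ge\delta\log(1/\eta^2)-\log2$, which exceeds $T$ for small $\eta$. The same comparison shows that the KL projection is unique and proportional to $\psi_1^2$. Its likelihood ratio with $q$ is bounded, so uniqueness and moment conditions do not exclude this example.

(ii) Let $\bpsi=(\mathbf 1_{\X_0},1)$. The family consists of all densities that are constant on $\X_0$ and on $\X_1$. Let $q$ be the member that gives $\X_1$ mass $1/N$. With probability $(1-1/N)^N\ge\frac14$, all the data lie in $\X_0$. The maximum likelihood estimate then vanishes on $\X_1$, and its KL loss is infinite.
\end{proof}

\end{document}
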